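\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The complexity of local solutions of the\\ non-convex cosparse optimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cosparse analysis model describes signals that become sparse after a linear transform. Its non-convex $\ell_p$ relaxation with a noise constraint has been motivated by the assertion that a local minimizer can be computed in polynomial time, as it can without noise. We show that, unless $\mathrm P=\mathrm{NP}$, this is false for every rational $0<p<1$. It is strongly NP-hard to come within any fixed fraction $\rho<1$ of the noise radius of any local minimizer, whereas least squares attains $\rho=1$. Moreover, computing a first-order stationary point is CLS-complete, and computing a second-order stationary point is PLS-complete. All three results hold for tight frames with arbitrarily small $\Omega$-RIP constant, and for the ordinary sparse model with a general matrix. For the sparse model under the RIP, in contrast, we compute in polynomial time a second-order stationary point that obeys the usual error estimate.
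\end{abstract}

\section{Introduction}

\subsection{Sparse synthesis model}

Compressed sensing recovers a vector $x\in\R^d$ with few nonzero entries from measurements $y=Ax$, where $A\in\R^{m\times d}$. A popular non-convex decoder is
\begin{equation}\label{clean}
\min_x\|x\|_p^p\quad\text{s.t.}\quad Ax=y,\qquad 0<p<1.
\end{equation}
Ge, Jiang and Ye \cite{GJY} proved that solving \eqref{clean} globally is strongly NP-hard, but that a local minimizer can be found in polynomial time, because every basic solution is one. The penalized problem $\min\|Ax-y\|_2^2+\lambda\|x\|_p^p$ behaves similarly. Global minimization is strongly NP-hard \cite{CGWY,CGWWYY}, while zero is always a local minimizer. Its approximate stationary points can be reached with iteration counts that are polynomial in $1/\eps$ \cite{BCY}, or even logarithmic \cite{GHH}.

Error estimates for noisy data are usually stated for a third formulation, with the constraint $\|Ax-y\|_2\le\sigma$ \cite{SY}. Algorithms for it have been studied, for instance in \cite{CLP}. As far as we know, the complexity of its local solutions has not been determined.

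\subsection{Cosparse analysis model}

In the model of Nam et al.\ \cite{NDEG}, the sparse vector is $\Omega x$, where $\Omega\in\R^{n\times d}$ has rank $d$.

\begin{definition}[Cosupport]
The cosupport of $x$ is $\Lambda(x)=\{j:(\Omega x)_j=0\}$. We write $W_x=\ker\Omega_{\Lambda(x)}$, where $\Omega_\Lambda$ consists of the rows indexed by $\Lambda$.
\end{definition}

\begin{definition}[\cite{CENR}]
Let $\Omega^T\Omega=I$. The $\Omega$-RIP constant $\delta_s$ is the least number such that $(1-\delta_s)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta_s)\|z\|_2^2$ whenever $z=\Omega^Tv$ and $v$ is $s$-sparse. For $\Omega=I$ this is the usual RIP constant.
\end{definition}

Under the $\Omega$-RIP, Cand\`es et al.\ \cite{CENR} bounded the error of convex $\ell_1$ analysis. Exact projection onto the cosparse signals is NP-hard \cite{TGP}.

\subsection{Non-convex methods and their local solutions}

Liu and Zhang \cite{LZ} study error estimates for global minimizers of
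\begin{equation}\label{P}
\min_x f(x)=\|\Omega x\|_p^p\quad\text{s.t.}\quad g(x)=\tfrac12\big(\|Ax-y\|_2^2-\sigma^2\big)\le0 .
\end{equation}
They motivate \eqref{P} by stating that its local minimizers can be found in polynomial time. This paper examines that statement, and also the weaker notions of local solution at which algorithms aim. From now on $\|\cdot\|$ is the Euclidean or operator norm.

\begin{definition}\label{stat}
Let $x$ be feasible, and take all derivatives within $W_x$, where $f$ is smooth near $x$. The point $x$ is \emph{first-order $\eps$-stationary} if for some $\lambda\ge0$
\[
\|\nabla f(x)+\lambda\nabla g(x)\|\le\eps,\qquad\lambda|g(x)|\le\eps .
\]
It is \emph{second-order $\eps$-stationary} if, with the same $\lambda$, also $\nabla^2f(x)+\lambda\nabla^2g(x)\succeq-\eps I$ on $\nabla g(x)^\perp$. If $x$ is the only feasible point of $W_x$, we regard it as stationary of both orders.
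\end{definition}

Fix a rational $p\in(0,1)$ and a number $\delta>0$. Our lower bounds hold in each of two classes:
\[
\text{(I)}\quad\Omega^T\Omega=I\ \text{ and }\ \|A^TA-I\|\le\delta;\qquad\qquad\text{(II)}\quad\Omega=I .
\]
In class (I), the $\Omega$-RIP constants of all orders are at most $\delta$.

First, we prove that for every $\rho<1$ it is strongly NP-hard to find $\hat x$ with $\|A(\hat x-x^*)\|\le\rho\sigma$ for some local minimizer $x^*$ (Theorem~\ref{T1}). The range of $\rho$ is optimal, since a least squares solution achieves $\rho=1$. Second, finding an $\eps$-stationary point is CLS-complete for the first order and PLS-complete for the second (Theorem~\ref{T2}). Finally, if $\Omega=I$ and $A$ satisfies the RIP, then a second-order stationary point with error $O(\sigma)$ can be found in polynomial time (Theorem~\ref{T3}). Thus restricted isometry makes local solutions tractable in the synthesis model but not in the analysis model.

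The closest earlier result is due to Ahmadi and Zhang \cite{AZ}, who proved that locating a local minimizer of a quadratic function on a polytope is NP-hard. We borrow their idea of excluding local minimizers by homogeneity. Stationary points are known to be hard for box-constrained quadratic programs \cite{FGHS2} and for general smooth functions \cite{FGHS1,HZ,KP}. Problem \eqref{P} poses a different difficulty. Its cusps create local minimizers that are easy to reach, and away from them it asks only to minimize one fixed kind of concave function on an ellipsoid. We choose the frame so that the second-order term of $f$ cancels the curvature of the ellipsoid, and we encode the hard problem in the third and fourth moments of the frame.

\subsection{Organization of the paper}

Section 2 collects known results and three elementary lemmas. Section 3 proves the theorems, each after its related lemmas. Section 4 compares the results, and Section 5 concludes.

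\section{Preliminaries}

All data are rational, all instances are feasible, and tolerances are written in binary. The class PLS consists of polynomial local search problems \cite{JPY}, and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS1}. A search problem belongs to one of these classes if it reduces in polynomial time to a problem in it. We use the following results.

\begin{itemize}
\item[(F1)] Given integers $w_{ij}$, it is PLS-complete to find $\chi\in\{\pm1\}^N$ such that no single sign change decreases $\sum_{i<j}w_{ij}\chi_i\chi_j$ \cite{SchY}.
\item[(F2)] Given a quadratic polynomial $Q$ and $\eps>0$, it is CLS-complete to find $x\in[-1,1]^N$ with $\partial_iQ(x)\le\eps$ whenever $x_i>-1$ and $\partial_iQ(x)\ge-\eps$ whenever $x_i<1$ \cite{FGHS2}.
\item[(F3)] Suppose that a map $\Psi$ of a cube into itself is $2^{\poly}$-Lipschitz and can be evaluated to any accuracy in polynomial time. Then finding $u$ with $\|\Psi(u)-u\|\le\eps$ is in PPAD \cite{EY}.
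\item[(F4)] For each $c>0$ there is a binary code with polynomial-time encoding for which all messages whose codewords agree with a given word in a fraction at least $\frac12+c$ of the positions can be listed in polynomial time \cite{GS}.
\item[(F5)] Let $s'\ge32\big(\frac{1+\delta}{1-\delta}\big)^2s$ and $\delta_{2s'+s}\le\delta<1$. In $O_\delta(\log(\|y\|^2/\eps))$ steps, iterative hard thresholding finds an $s'$-sparse vector whose squared residual is at most that of the best $s$-sparse vector plus $\eps$ \cite{JTK}.
\item[(F6)] For a fixed number of variables, a minimizer of a polynomial on a box, subject to non-strict polynomial inequalities, can be approximated within $\eps$ in time polynomial in the degrees, the input length and $\log(1/\eps)$ \cite{Ren}.
\end{itemize}

\begin{lemma}\label{face}
Given a feasible $x$, one can find in polynomial time a set $\Lambda\supseteq\Lambda(x)$ with the following properties. The feasible points of $W=\ker\Omega_\Lambda$ form a set $\mathcal E$ that is either a point or a full-dimensional ellipsoid in $W$. On $\mathcal E$, every analysis coefficient outside $\Lambda$ has modulus at least $2^{-\poly}$. If $\mathcal E$ is not a point, every minimizer of $f$ on $\mathcal E$ is a local minimizer of \eqref{P}.
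\end{lemma}

\begin{proof}
Add indices to $\Lambda(x)$ as long as the kernel still contains a feasible point. Each test is a least squares problem. At the end, no coefficient outside $\Lambda$ vanishes anywhere on $\mathcal E$. Since $\Omega$ is injective, $\mathcal E$ contains no line, so $A$ is injective on $W$. The extreme values of such a coefficient on $\mathcal E$ are nonzero numbers $\alpha\pm\sqrt\beta$, with $\alpha,\beta$ rational of polynomial length. This gives the lower bound.

Let $x^*$ minimize $f$ on $\mathcal E$, and let $z$ be a nearby feasible point at distance $t$ from $W$. The center of $\mathcal E$ is strictly feasible, so $z$ is within $O(t)$ of a point $z'\in\mathcal E$. The terms outside $\Lambda$ differ by $O(t)$ between $z$ and $z'$. The terms in $\Lambda$ contribute at least $ct^p$ at $z$, for some $c>0$. Hence $f(z)\ge f(z')\ge f(x^*)$ for small $t$.
\end{proof}

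For a smooth function on the unit ball, we use Definition~\ref{stat} with $g(u)=\frac12(\|u\|^2-1)$.

\begin{lemma}\label{descent}
Let $h$ be concave on the unit ball, with derivatives of orders one to three bounded by $K\ge1$, and let $0<\eps<1$. If $u$ is not second-order $\eps$-stationary, then from $\nabla h(u)$ and $\nabla^2h(u)$ one can compute a point of the ball where $h$ is smaller by $c\eps^3/K^2$. Here $c>0$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $\lambda=\|\nabla h(u)\|$ and $\Gamma=\lambda+\ip{\nabla h(u)}u\ge0$. If $\Gamma>\eps^2/(2K)$, move to $-\nabla h(u)/\lambda$. By concavity this gains at least $\Gamma$. Otherwise the first-order conditions hold, because $\|\nabla h(u)+\lambda u\|^2\le2\lambda\Gamma$ and $\lambda(1-\|u\|)\le\Gamma$. So some unit vector $\xi\perp u$ has $\xi^T\nabla^2h(u)\xi+\lambda<-\eps$. Along the feasible curve $\sqrt{1-t^2}\,u+t\xi$, the second derivative of $h$ at $t=0$ is $\xi^T\nabla^2h(u)\xi+\lambda-\Gamma<-\eps$. Take $|t|$ to be a small multiple of $\eps/K$, with the favorable sign.
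\end{proof}

The next lemma lets us prescribe the moments of a frame.

\begin{lemma}\label{moments}
In time $\poly(k)$ one can construct a list of vectors $b\in\{0,\pm1,\pm2\}^k$, invariant under $b\mapsto-b$, whose averages satisfy
\[
\E\ip bv^2=\|v\|^2,\qquad\E\ip bv^4=3\|v\|^4 .
\]
For each rational form $H$ of degree $j\le4$ one can also construct a polynomial $\pi_H$, with the parity of $j$, such that $\E[\pi_H(b)\ip bv^i]$ equals $0$ for $i<j$ and $H(v)$ for $i=j$.
\end{lemma}

\begin{proof}
Let $\xi$ take the values $-2,\dots,2$ with probabilities $\frac1{12}(1,2,6,2,1)$, so that $\E\xi^2=1$ and $\E\xi^4=3$. Let the coordinates of $b$ be $8$-wise independent copies of $\xi$. A sample space of polynomial size is obtained by evaluating random polynomials of degree at most $7$ over two fields, whose orders are powers of $4$ and of $3$ exceeding $k$. Adjoin the negatives of all its vectors.

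Let $\pi_0,\dots,\pi_4$ be the orthogonal polynomials of $\xi$, normalized by $\E[\pi_j(\xi)\xi^j]=1$, and put $\pi_\alpha(b)=\prod_i\pi_{\alpha_i}(b_i)$. For $|\beta|\le|\alpha|\le4$, the average $\E[\pi_\alpha(b)b^\beta]$ is $1$ if $\beta=\alpha$ and $0$ otherwise. For $H=\sum H_\alpha v^\alpha$ take $\pi_H=\sum H_\alpha\pi_\alpha/\binom j\alpha$.
\end{proof}

\section{Related lemmas and main theorems}

\subsection{Local minimizers}

Let $q=(q_1,\dots,q_r)$ be quadratic forms in $v=(v_0,\dots,v_{k-1})$, $k\ge2$, that include all the forms $v_i^2-v_0^2$. Assume that each has integer coefficients whose moduli sum to at most $6$. A \emph{solution} is a vector $\chi\in\{\pm1\}^k$ with $q(\chi)=0$. Put
\[
\gamma=\frac1{100r},\qquad P(v)=\|q(v)\|^2-\gamma^2v_0^4 .
\]
The quartic form $P$ is negative at every solution.

\begin{lemma}\label{form}
Let $\|v\|=1$. Then $\|\nabla P(v)\|\ge\gamma^2/k^2$. If $P(v)\le\gamma^2/(2k^2)$, then $\|v-\chi/\sqrt k\|\le4\gamma$ for some solution $\chi$.
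\end{lemma}

\begin{proof}
Note that $\|v\|_\infty^4\ge k^{-2}$. Suppose that $P(v)\le\frac12\gamma^2\|v\|_\infty^4$. Then $\|q(v)\|\le\sqrt{3/2}\,\gamma\|v\|_\infty^2$, so $v_0^2\ge(1-2\gamma)\|v\|_\infty^2$. Put $u=v/v_0$, $\chi=\operatorname{sgn}u$ and $e=u-\chi$. Then
\[
\|u\|_\infty^2\le1.03,\qquad e_0=0,\qquad\|e\|\le\|q(u)\|\le2\gamma .
\]
The integer $q_j(\chi)$ has modulus at most $2\gamma+6(4\gamma+4\gamma^2)<1$. So $\chi$ and $-\chi$ are solutions, and the second claim follows.

If $|P(v)|\ge\frac12\gamma^2\|v\|_\infty^4$, the first claim follows from $\ip v{\nabla P(v)}=4P(v)$. Otherwise the preceding paragraph applies, and in addition $\|q(u)\|\ge\gamma/2$. Since $q(\chi)=0$, the derivative of $q$ at $u$ in direction $e$ is $q(u)+q(e)$. Also $\|q(e)\|\le6\sqrt r\|e\|^2\le\frac12\|q(u)\|$. Hence
\[
\ip e{\nabla P(u)}=2\ip{q(u)}{q(u)+q(e)}\ge\|q(u)\|^2 ,
\]
and $\|\nabla P(u)\|\ge\gamma/2$. Divide by $\|u\|^3\le(1.03k)^{3/2}$.
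\end{proof}

On the sphere $\|v\|^2+\omega^2=1$, the function $P(v)$ is critical only at the two poles and on the equator. If a solution exists, the poles are degenerate saddles, and all local minimizers lie near solutions. We now reproduce this picture in \eqref{P}. The degeneracy must be exact, since any error could create local minimizers near the poles.

\begin{lemma}\label{exact}
Given $q$, one can construct in polynomial time an instance of either class, with numerators and denominators at most $\poly(r)$, and an affine map $V$ into $\R^k$, rational up to a positive factor, such that:
\begin{itemize}
\item[(a)] $\|V(x)-V(x')\|\le(1+\gamma)\|A(x-x')\|/\sigma$ for all $x,x'$;
\item[(b)] if a solution exists, then every local minimizer $x^*$ satisfies $\|V(x^*)-\chi/\sqrt k\|\le5\gamma$ for some solution $\chi$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof the implied constants are at most $\poly(r)$ and do not depend on the parameters $K,T,\tau$.

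\emph{Step 1: the objective.} Give the list of Lemma~\ref{moments} the weights $1-\frac35\kappa\pi_P(b)$, where $1/\kappa$ is a polynomially large integer that makes them positive. The weights have a polynomially bounded common denominator, so they can be realized by repetition. Multiply $b$ by an independent factor that equals $0,1,2$ with probabilities $\frac3{18},\frac{14}{18},\frac1{18}$. The new list is symmetric and satisfies
\begin{equation}\label{mom}
\E\ip bv^2=\|v\|^2,\qquad\E\ip bv^4=5\|v\|^4-\kappa P(v).
\end{equation}
Let $U$ have the rows $(b,\iota)$, for $b$ in this list and $\iota=\pm1$. By repeating all rows we may assume that their number $N$ is a perfect square. Then $U^TU=NI$ and $U^T\one=0$.

Let $p_0$ be the denominator of $p$. For a large integer $K$ put
\[
L_+=(K+1)^{p_0},\quad L_-=K^{p_0},\quad L=\tfrac12(L_++L_-),\quad\ell=\tfrac12(L_+-L_-),\quad\eta=\ell/L .
\]
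We take $K=\poly(r)$ so large that all the error terms below are small. We use coordinates $\theta=(v,\omega)\in\R^{k+1}$ and $\zeta$, defined separately in the two classes.

In class (II), let $\zeta$ range over $(\operatorname{range}U)^\perp$, let $\tau>0$ be a small rational number, and put
\[
x=L\one+\ell\big(U\theta+\tau\sqrt N\zeta\big).
\]
In class (I), let $\zeta\in\R$. Choose a large $T$ for which $LT$ is the $p_0$th power of an integer, and put $\tau=1/(1+LT^2)$ and
\[
\Omega=\frac1{\sqrt N}\begin{pmatrix}U&\tau\one_N\\0&\tau T\one_{2LN}\\0&\tau LT^2\one_N\end{pmatrix},\qquad x=\sqrt N\,\big(\ell\theta,\ \ell\zeta+L/\tau\big).
\]
Here $\Omega^T\Omega=I$, because $1+2LT^2+L^2T^4=\tau^{-2}$.

Let $h=f/\big(p(1-p)NL^p\eta^2\big)$. In both classes, no analysis coefficient vanishes for $\|(\theta,\zeta)\|\le2$, and
\[
h(\theta,0)=\text{const}+\frac{\E\big(1+\eta(\ip bv+\iota\omega)\big)^p}{p(1-p)\eta^2}.
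\]
Derivatives of order at most five that involve $\zeta$ are $O(\tau/\eta)$ in class (II) and $O(T^{2p-2}/\eta)$ in class (I). Choose $1/\tau$ or $T$ polynomially large so that they are $O(\eta^4)$. With $c_p=(2-p)(3-p)/24$, Taylor's formula and \eqref{mom} give, in the $C^5$ norm,
\begin{equation}\label{taylor}
h=\text{const}-\tfrac12\|\theta\|^2-c_p\eta^2\big(\omega^4+6\omega^2\|v\|^2+5\|v\|^4-\kappa P(v)\big)+O(\eta^4).
\end{equation}

\emph{Step 2: the constraint.} Call $(v,\omega,\zeta)=(0,\pm1,0)$ the poles. There, every analysis coefficient is one of $L_\pm$, $LT$, $(LT)^2$. These are $p_0$th powers, so ratios of derivatives of $h$ at the poles are rational. At the pole $\omega=1$ put
\[
\lambda_0=-\partial_\omega h=1+4c_p\eta^2+O(\eta^4),\qquad\zeta_0=\nabla_\zeta h/\lambda_0=O(\eta^4).
\]
In class (II), $\zeta_0$ is a multiple of $\one$. We impose the constraint
\begin{equation}\label{con}
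a\|v\|^2+\omega^2+\|\zeta-\zeta_0\|^2\le1+\|\zeta_0\|^2,
\end{equation}
with $a$ chosen below. The problem is invariant under $v\mapsto-v$ and under $\omega\mapsto-\omega$, accompanied in class (II) by the corresponding permutations of the entries of $\zeta$. Both poles satisfy the Lagrange equations with multiplier $\lambda_0$.

Define $D,D'$ by $D+\iota D'=-(1+\eta\iota)^{p-2}$ for $\iota=\pm1$. Then $D=-1-12c_p\eta^2+O(\eta^4)$. Consider the Hessian of the Lagrangian at the pole $\omega=1$. In class (I), its $v$-block is $(D+\lambda_0a)I$ and is not coupled to any other direction. We set $a=-D/\lambda_0$.

In class (II), the Hessian of $h$ acts on $x$ as a multiple of $\operatorname{diag}(D+\iota D')$. It therefore couples $v$ only to the directions $\zeta=(\iota\ip b\xi/\sqrt N)_{b,\iota}$, $\xi\in\R^k$, which are tangent to the constraint. The resulting block is
\[
\begin{pmatrix}D+\lambda_0a&\tau D'\\\tau D'&\lambda_0+\tau^2D\end{pmatrix}\otimes I_k ,
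\]
and we choose $a$ to make the $2\times2$ determinant zero.

In both classes the Schur complement on the $v$-directions is exactly zero, and $a=1+8c_p\eta^2+O(\eta^4)$. The numbers $a$ and $\zeta_0$ are fixed rational functions of polynomially bounded integers. Write $a$ as a sum of four rational squares, by exhaustive search, and add $(\|\zeta_0\|^2/2)^2$ to both sides of \eqref{con}. After multiplication by $N\ell^2$, the constraint reads $\|Ax-y\|^2\le\sigma^2$, with rational data and $\sigma=\ell\sqrt N(1+\|\zeta_0\|^2/2)$. In class (I), $A^TA=\operatorname{diag}(aI,1,1)$, as required. The map $V(x)=\sqrt a\,v$ satisfies (a).

\emph{Step 3: elimination of $\zeta$.} From now on write $v$ for $\sqrt a\,v$, so that the feasible set is a ball. This adds $4c_p\eta^2\|v\|^2$ to \eqref{taylor}. The Hessian of $h$ in $v$ is $-I+O(\eta^2)$. At a local minimizer, the second-order necessary condition therefore forces the multiplier to be at least $\frac12$. So the point lies on the boundary, and the first-order condition gives $\zeta=O(\eta^4)$.

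For $\|\zeta\|\le\frac12$, parametrize the boundary by $\theta=(1+2\ip{\zeta_0}\zeta-\|\zeta\|^2)^{1/2}\vartheta$, where $\vartheta$ lies on the unit sphere. In these coordinates,
\[
h=\text{const}+\tfrac12\|\zeta\|^2+\eta^2G(\vartheta,\|\zeta\|^2)+O(\eta^4)
\]
in $C^5$, for a polynomial $G$ that does not depend on $\eta$. This function is strongly convex in $\zeta$. By the implicit function theorem, its minimizer $\zeta(\vartheta)$ is $O(\eta^4)$ in $C^4$. Now write $\vartheta=(v,\omega)$. On the sphere,
\[
4\|v\|^2-\omega^4-6\omega^2\|v\|^2-5\|v\|^4=-1 .
\]
Consequently
\[
h(\vartheta,\zeta(\vartheta))=\text{const}+c_p\kappa\eta^2\big(P(v)+E(\vartheta)\big),\qquad\|E\|_{C^4}=O(\eta^2).
\]
Every local minimizer of \eqref{P} gives a local minimizer of $P+E$ on the sphere.

\emph{Step 4: the local minimizers.} At the poles, $\zeta(\vartheta)=0$. The first and third derivatives of $E$ vanish there because $E$ is even in $v$, and the second derivatives vanish by Step 2. So $\|\nabla E\|=O(\eta^2)\|v\|^3$ on the whole sphere, and $E$ differs from its value at the poles by $O(\eta^2)\|v\|^4$. If $\chi$ is a solution, then $P=-\gamma^2k^{-2}\|v\|^4$ in the direction $\chi$. Hence the poles are not local minimizers.

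By Lemma~\ref{form}, the spherical gradient of $P$ has norm at least $|\omega|\,\|\nabla P(v)\|\ge|\omega|\gamma^2k^{-2}\|v\|^3$. So every other critical point has $\omega=O(\eta^2)$. Write such a point as $(\bar v\cos\varphi,\sin\varphi)$ with $\|\bar v\|=1$. The second derivative of $P+E$ in $\varphi$ is $-4P(\bar v)+O(\eta^2)$. At a local minimizer it is nonnegative, so $P(\bar v)\le O(\eta^2)\le\gamma^2/(2k^2)$. Lemma~\ref{form} now gives (b).
\end{proof}

\begin{theorem}\label{T1}
Fix a rational $p\in(0,1)$, $\delta>0$ and $0<\rho<1$, and choose class {\rm(I)} or {\rm(II)}. Suppose that a polynomial-time algorithm outputs, for every instance of that class, a list of points containing some $\hat x$ with
\[
\|A(\hat x-x^*)\|\le\rho\sigma\quad\text{for some local minimizer $x^*$ of \eqref{P}.}
\]
Then $\mathrm P=\mathrm{NP}$. This remains true if the data are written in unary.
\end{theorem}

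\begin{proof}
Put $\rho'=(1+\rho)/2$, and take the code of (F4) with $c=(1-\sqrt{\rho'})/2$. Given a circuit of NAND gates, attach a second circuit that encodes its input. Introduce a variable $v_0$, representing ``true'', and a variable for each wire. A gate with inputs $i,j$ and output $l$ gives the form
\[
2v_0v_l-v_0^2+v_0v_i+v_0v_j+v_iv_j .
\]
The output $l$ of the first circuit gives the form $v_0v_l-v_0^2$. Using forms $v_0v_i-v_0v_j$, add copies of the codeword until they occupy at least a fraction $\rho'$ of the coordinates and $6\gamma\le\rho'-\rho$. Include all the forms $v_i^2-v_0^2$. Solutions with $\chi_0=1$ correspond to satisfying inputs.

Apply Lemma~\ref{exact} and run the algorithm. If the circuit is satisfiable, then for some listed $\hat x$ and one choice of sign, the vector $z=\pm\sqrt k\,V(\hat x)$ satisfies $\|z-\chi\|^2\le\rho'^2k$ for a solution with $\chi_0=1$. On one copy of the codeword, the mean of $(z_i-\chi_i)^2$ is at most $\rho'$. Clipping $z_i$ to $[-1,1]$ preserves this bound, so the mean of $z_i\chi_i$ on that copy is then at least $1-\sqrt{\rho'}$.

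The clipped $z_i$ is the average of $\operatorname{sgn}(z_i-t)$ over $t\in[-1,1]$. Hence some threshold $t$ gives a word that agrees with the codeword in a fraction at least $\frac12+c$ of the positions. These words depend only on the ordering of the entries of $V(\hat x)$. Try all listed points, signs, copies and thresholds, apply (F4), and test each decoded input. This decides satisfiability in polynomial time.
\end{proof}

\subsection{Stationary points}

In the instances above, the poles are second-order stationary and easy to find. We now construct instances in which all stationary points are hard to find.

For a function $H$ on $\R^k$, call a point \emph{$\eps$-critical} if $\|\nabla H\|\le\eps$, and \emph{$\eps$-stable} if also $\nabla^2H\succeq-\eps I$. In each of the following lemmas, the implied constants and the thresholds for ``small'' and ``large'' depend only on the given data. They have polynomial bit length and can be computed in polynomial time.

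The first lemma replaces a box by a quartic wall, using repeated squaring.

\begin{lemma}\label{wall}
Given a quadratic polynomial $Q$ on $\R^N$ and $0<\gamma<\frac14$, one can construct a polynomial $H(v)=\frac18\sum v_i^4+H_0(v)$, with $\deg H_0\le3$, whose variables include $x_1,\dots,x_N$. For small $\eps$, every $\eps$-critical point of $H$ satisfies, for all $i$:
\begin{itemize}
\item[(a)] $|x_i|\le1+\gamma$ and $x_i\partial_iQ(x)\le\gamma$;
\item[(b)] if $|x_i|\le1-\gamma$, then $|\partial_iQ(x)|\le\gamma$;
\item[(c)] if $|x_i|\le1-\gamma$ and the point is $\eps$-stable, then $\partial_i^2Q\ge-\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $G\ge1$ with $|\partial_iQ(x)|\le G\max(1,\|x\|_\infty)$. Put $K=2G/\gamma$, and let $\mu$ be the least integer with $8K4^\mu(1-\gamma)^{2^{\mu+1}}\le\gamma/2$ and $\mu\ge1$. It is polynomially bounded. For each $i$ introduce variables $z_{i,1},\dots,z_{i,\mu}$, and put $z_{i,0}=x_i$ and $z_{i,\mu+1}=0$. Define $H$ by
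\[
4KH=Q(x)+\frac K2\sum_i\sum_{j=0}^{\mu}r_{i,j}^2,\qquad r_{i,j}=z_{i,j}^2-z_{i,j+1}.
\]
Its quartic part is positive definite, so $\eps$-critical points have norm $O(1)$. Dropping the index $i$, the critical point equations are
\begin{equation}\label{chain}
\partial_iQ+2Kx_ir_0=O(\eps),\qquad r_{j-1}=2z_jr_j+O(\eps)\quad(1\le j\le\mu).
\end{equation}
The second equation can be written as $z_j(1+2r_j)=z_{j-1}^2+O(\eps)$. So $r_j\ge-O(\eps)$ implies $z_j\ge-O(\eps)$, and then $r_{j-1}\ge-O(\eps)$. Since $r_\mu=z_\mu^2\ge0$, backward induction gives these bounds for all $j$. In particular $x_i\partial_iQ\le O(\eps)$ and $|z_{j+1}|\le z_j^2+O(\eps)$.

Suppose that $|x_i|=\|x\|_\infty>1+\gamma$. Then \eqref{chain} gives $|r_0|\le\gamma/2$. If $|z_j|\ge1+\gamma$ and $|r_j|\le\gamma/2$, then $z_{j+1}\ge1+\gamma$, and for $j<\mu$ also $|r_{j+1}|\le\gamma/2$. This leads to $z_{\mu+1}>0$, a contradiction. So (a) holds.

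If $|x_i|\le1-\gamma$, then $|z_j|\le(1-\gamma)^{2^j}+O(\eps)\le1$, and $|r_j|\le2^{\mu-j}z_\mu^2+O(\eps)$. With \eqref{chain} this gives (b). For (c), use the direction in the $i$th chain defined by $\xi_0=1$ and $\xi_{j+1}=2z_j\xi_j$, so that $|\xi_j|\le2^j$. The Hessian form of $4KH$ in this direction is
\[
\partial_i^2Q+K\Big(4z_\mu^2\xi_\mu^2+2\sum_jr_j\xi_j^2\Big)\le\partial_i^2Q+8K4^\mu z_\mu^2+O(\eps).\qedhere
\]
\end{proof}

Next we lower the degree with auxiliary variables for the products $v_iv_j$, a device used by Nesterov \cite{Nes}.

\begin{lemma}\label{cubic}
Given $H$ as above and a large $M$, one can construct a polynomial $C(w)$ of degree at most three, where $w=(v,z)$, with the following property. If $w$ is a $1/M$-critical (or $1/M$-stable) point of $\frac14\|w\|^4+C(w)$, then $v$ is an $O(1/M)$-critical (or $O(1/M)$-stable) point of $H$. The implied constants do not depend on $M$.
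\end{lemma}

\begin{proof}
Put $a_{ii}=\frac14$, and $a_{ij}=\frac12$ for $i\ne j$. Then $2\sum a_{ij}v_i^2v_j^2=\|v\|^4-\frac12\sum v_i^4$. Let
\[
C=H_0(v)+\sum_{i,j}\Big(\frac{M^2z_{ij}^2}{2a_{ij}}-Mz_{ij}v_iv_j\Big),\qquad r_{ij}=Mz_{ij}-a_{ij}v_iv_j .
\]
The equation for $z_{ij}$ gives
\begin{equation}\label{zeq}
Mz_{ij}\big(1+a_{ij}\|w\|^2/M^2\big)=a_{ij}v_iv_j+O(M^{-2}).
\end{equation}
So $Mz_{ij}v_iv_j\le a_{ij}v_i^2v_j^2+|v_iv_j|$. The inner product of the equation for $v$ with $v$ gives
\[
\|w\|^2\|v\|^2+\ip v{\nabla H_0}-2\sum Mz_{ij}v_iv_j\le\|v\| .
\]
Together these yield $\frac12\sum v_i^4\le O(1+\|v\|^3)$, so $v=O(1)$. Then \eqref{zeq} gives $z=O(1/M)$ and $r=O(M^{-2})$. Now use the identity
\[
\tfrac14\|w\|^4+C=H(v)+\sum_{i,j}\frac{r_{ij}^2}{2a_{ij}}+\tfrac12\|v\|^2\|z\|^2+\tfrac14\|z\|^4 .
\]
The gradient in $v$ of the right side is $\nabla H(v)+O(M^{-2})$. Given a unit direction $\xi$ for $v$, move $z$ in the direction, of size $O(1/M)$, that keeps $r$ constant to first order. The Hessian form is then $\xi^T\nabla^2H(v)\xi+O(M^{-2})$.
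\end{proof}

A \emph{power sum} is a function $h(u)=\sum_i(L_i+\ip{b_i}u)^p$ on the unit ball, with rational data, such that $L_i>2\|b_i\|$ and the $b_i$ span the space.

\begin{lemma}\label{ball}
Given a polynomial $C$ of degree at most three and a small $\eta>0$, one can construct a power sum $h(u_0,u)$ with the following property. If $(u_0,u)$ is first-order (or second-order) $\eta^5$-stationary for $h$, then $w=u/\eta$ is an $O(\eta^2)$-critical (or $O(\eta^2)$-stable) point of $\frac14\|w\|^4+C(w)$. The implied constants do not depend on $\eta$.
\end{lemma}

\begin{proof}
Let $C_1,C_2,C_3$ be the homogeneous parts of $C$. On the list of Lemma~\ref{moments} put
\[
W(b)=1-\eta^2\pi_{C_2}(b)+\frac3{(2-p)K}\pi_{C_3}(b),
\]
where $K$ is independent of $\eta$ and so large that $W>0$. Define
\[
h=\frac{\E\big[W(b)(1+K\eta\ip bu)^p\big]}{p(1-p)K^2\eta^2}+\frac{\big(1+\eta^5(u_0+\frac12\eta^3C_1(u))\big)^p}{p\eta^5}.
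\]
Move each positive weight inside its $p$th power, and round to rational numbers with enough bits. The result is a power sum. By Taylor's formula,
\[
h=\text{const}+u_0-\tfrac12\|u\|^2+\tfrac12\eta^4C(u/\eta)+E_1(u)+E_2(u_0,u),
\]
where $\nabla^jE_1=O(\eta^2\|u\|^{4-j})$ and $\nabla^jE_2=O(\eta^5)$ for $j=1,2$.

At a stationary point, $\lambda u_0=-1+O(\eta^5)$. So $\lambda\ge\frac12$, which gives $u_0^2+\|u\|^2=1+O(\eta^5)$ and then $\lambda=O(1)$. It follows that $\lambda=(1-\|u\|^2)^{-1/2}+O(\eta^5)$. Put $\nu=2(\lambda-1)/\eta^2$, so that $\nu\ge\|w\|^2-O(\eta^3)$. The equation for $u$ becomes
\[
\nu w+\nabla C(w)=O\big(\eta^2(1+\|w\|^3)\big).
\]
As $\nabla C(w)=O(1+\|w\|^2)$, this forces $w=O(1)$. Then $\nu=\|w\|^2+O(\eta^2)$, which proves the first-order claim.

For a unit vector $\xi$, evaluate the Hessian of the Lagrangian on the tangent vector $(-\ip u\xi/u_0,\xi)$, and multiply by $2/\eta^2$. The result is
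\[
2\ip w\xi^2+\|w\|^2+\xi^T\nabla^2C(w)\xi+O(\eta^2).
\]
Up to the error term, this is the Hessian form of $\frac14\|w\|^4+C$.
\end{proof}

\begin{lemma}\label{embed}
Finding an $\eps$-stationary point of either order for a power sum on $\R^k$, $k\ge2$, reduces in polynomial time to the same task for \eqref{P}. The instance can be taken in class {\rm(II)}, or in class {\rm(I)} with $A=I$.
\end{lemma}

\begin{proof}
Take $\sigma=1$. In class (II), let $B$ have rows $b_i$, and complete it to an invertible matrix $(B\ \ B')$. Put $A=(B\ \ \tau B')^{-1}$ and $y=AL$, where $L=(L_i)$. The feasible points are $x=L+Bu+\tau B'\zeta$ with $\|(u,\zeta)\|\le1$, and $f=h(u)+O(\tau)$ in $C^2$.

In class (I), add a coordinate with unit vector $e_0$, put $y=Re_0$, and start with the matrix $\Omega_0$ whose rows are $\tau(b_i+L_ie_0/R)$. Let $\mathcal V$ consist of $e_0$ and all vectors $e_0/k\pm e_i$ and $e_0/k\pm e_i\pm e_j$ with $i<j$. The matrices $vv^T$, $v\in\mathcal V$, span the symmetric matrices, and
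\[
(4k-2)I=(4k-4)e_0e_0^T+\sum_{v\in\mathcal V\setminus\{e_0\}}vv^T .
\]
So for a small $\tau$, independent of $R\ge1$, we can write $I-\Omega_0^T\Omega_0=\sum c_vvv^T$ with rational $c_v\in(0,1)$. A fraction $i/j=ij/j^2$ is a sum of at most $2\log_2(2ij)$ rational squares, by the binary expansion of $ij$. For each square $\beta^2$ in the decomposition of $c_v$, append the row $\beta v$. Now $\Omega^T\Omega=I$. On the feasible ball $x=y+\zeta e_0+u$, each appended term has first and second derivatives $O(R^{p-1})$. Hence $\tau^{-p}f=\text{const}+h(u)+O(R^{p-1}\log R)$ in $C^2$.

In both classes no coefficient vanishes on the feasible set, and the error can be made smaller than any given $\eps'$. Ask for a stationary point with a tolerance small enough to absorb the scaling and the change of variables. The equation for $\zeta$ gives $\lambda\zeta=O(\eps')$, so $\lambda(1-\|u\|^2)=O(\eps')$. Directions $(\xi,0)$ with $\xi\perp u$ are tangent. Thus $u$ is $O(\eps')$-stationary for $h$, of the same order.
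\end{proof}

\begin{theorem}\label{T2}
Fix a rational $p\in(0,1)$. Finding a first-order $\eps$-stationary point of \eqref{P} is CLS-complete. Finding a second-order $\eps$-stationary point is PLS-complete. Both statements hold already for $A=I$ and $\Omega^T\Omega=I$, and already for $\Omega=I$.
\end{theorem}

\begin{proof}
Compose Lemmas \ref{wall}--\ref{embed}, choosing the parameters in that order. A stationary point of \eqref{P} then yields a point $x$ as in Lemma~\ref{wall}. Round each $x_i$ with $|x_i|>1-\gamma$ to its sign. By (a) and (b), the rounded point satisfies the conditions in (F2) with tolerance $O(\gamma)$. This proves CLS-hardness.

For the second order, take $Q=\sum_{i<j}w_{ij}x_ix_j-\frac14\|x\|^2$. By (c), every coordinate is rounded, giving a sign vector $\chi$. With $w_{ji}=w_{ij}$, part (a) gives $\chi_i\sum_{j\ne i}w_{ij}\chi_j\le\frac12+O(\gamma)<1$. The left side is an integer, so it is nonpositive, and $\chi$ solves (F1).

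For membership, apply Lemma~\ref{face} to a least squares solution. If $\mathcal E$ is a point, return it. Otherwise an affine map, computable to any accuracy, identifies $\mathcal E$ with the unit ball. It turns $f$ into a concave function $h$ with derivatives at most $2^{\poly}$, and changes tolerances by factors at most $2^{\poly}$. Use the points of a sufficiently fine rational grid in $\mathcal E$ as states, rounded values of $f$ as costs, and the rounded moves of Lemma~\ref{descent} as neighbors. Every local optimum is second-order $\eps$-stationary, so both problems are in PLS.

Finally, let $\Pi$ be the projection onto the ball, and apply (F3) to $\Psi(u)=\Pi(\Pi u-\nabla h(\Pi u))$. We have $\Pi u-\nabla h(\Pi u)=(1+\lambda)\Psi(u)$ with $\lambda\ge0$ and $\lambda(1-\|\Psi(u)\|)=0$. So an approximate fixed point is approximately first-order stationary, and the first problem is also in PPAD.
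\end{proof}

\subsection{The synthesis model under the RIP}

For $\Omega=I$, restricted isometry removes these obstructions. On a minimal support, only a bounded number of coordinates contribute any non-convexity.

\begin{lemma}\label{few}
Fix $0<\alpha\le1$. Let $\alpha I\preceq Q\preceq2I$ and $\frac12\le r\le1$, and suppose that $\mathcal E=\{x:(x-c)^TQ(x-c)\le r^2\}$ lies in the open positive orthant. Let $x^*$ minimize $\sum x_i^p$ on $\mathcal E$, so that $Q(c-x^*)=\lambda^*\phi(x^*)$ with $\lambda^*>0$ and $\phi(x)=(x_i^{p-1})_i$. There is an index set $J$ of size $O(\alpha^{-2})$, with complement $J'$, for which the following holds. For all complex $(\lambda,x_J)$ with $|\lambda/\lambda^*-1|\le\alpha/64$ and $\|x_J-x_J^*\|\le\alpha/64$, the map
\[
\Psi(z)=c_{J'}-Q_{J'J'}^{-1}\big(Q_{J'J}(x_J-c_J)+\lambda\phi(z)\big)
\]
is a $\frac14$-contraction of the complex ball $\|z-x_{J'}^*\|\le\frac1{12}$ into itself. Its fixed point $X(\lambda,x_J)$ is holomorphic, and $X(\lambda^*,x_J^*)=x_{J'}^*$.
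\end{lemma}

\begin{proof}
Since $\mathcal E$ misses the coordinate hyperplanes, $c_i>r/\sqrt2>\frac13$. Also $\|x^*-c\|^2\le1/\alpha$ and $\|\lambda^*\phi(x^*)\|^2\le2$. Let $J$ consist of the indices with $|x_i^*-c_i|>\frac1{12}$ or $\lambda^*c_i^{p-2}>\alpha/32$. At most $144/\alpha$ indices are of the first kind. Every other index of $J$ has $x_i^*\le\frac54c_i$, so $\lambda^*\phi_i(x^*)\ge\frac4{15}\lambda^*c_i^{p-2}>\alpha/120$. There are at most $2(120/\alpha)^2$ such indices.

On the ball we have $\operatorname{Re}z_i\ge c_i/2$, so $\|\Psi'\|\le8\alpha^{-1}\lambda^*\max_{i\in J'}c_i^{p-2}\le\frac14$. The center moves by at most $(2+\sqrt2)/64<\frac1{16}$, and $\frac1{48}+\frac1{16}=\frac1{12}$. The fixed point is a uniform limit of holomorphic iterates.
\end{proof}

\begin{theorem}\label{T3}
Fix rational $p,\delta\in(0,1)$, and put $t=\big\lceil32\big(\frac{1+\delta}{1-\delta}\big)^2\big\rceil$. Let $\Omega=I$ and $\delta_{(2t+1)s}\le\delta$, and suppose that $\|Ax-y\|\le\sigma$ for some $s$-sparse $x$. Given $A,y,\sigma,s$, one can find in polynomial time a support whose feasible points form a nonempty set $\mathcal E$ with the following properties, where $x^*$ minimizes $f$ on $\mathcal E$.
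\begin{itemize}
\item[(a)] Every $\hat x\in\mathcal E$ satisfies $\|\hat x-x\|\le2\sigma/\sqrt{1-\delta}$. The point $x^*$ is a local minimizer of \eqref{P}, except possibly when $\sigma$ equals the distance from $y$ to the span of some columns of $A$.
\item[(b)] A list containing a point within $\eps\sigma$ of $x^*$ can be computed in time polynomial in the input length and $1/\eps$.
\item[(c)] A second-order $\eps$-stationary point $\hat x\in\mathcal E$ with $f(\hat x)\le f(x^*)+\eps$ can be computed in time polynomial in the input length and $\log(1/\eps)$.
\end{itemize}
\end{theorem}

\begin{proof}
The least squared residual on any support is a rational number of polynomial length. If it exceeds $\sigma^2$, it does so by at least $2^{-\poly}$. Hence (F5) finds a feasible support of size at most $ts$. Apply Lemma~\ref{face} to the least squares solution on it. Part (a) follows from that lemma and the RIP. (If $\mathcal E=\{0\}$, then $x^*$ is a global minimizer.)

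If $\mathcal E$ is a point, we are done. Otherwise, after sign changes and a rational rescaling, Lemma~\ref{few} applies with $\alpha=1-\delta$. There are polynomially many choices of $J$. The vector $x_J^*-c_J$ lies in a bounded box, and $|\log\lambda^*|\le\poly$ by Lemma~\ref{face}. For real parameters in the range of Lemma~\ref{few}, replacing $z_i$ by $\max(z_i,c_i/2)$ makes $\Psi$ a contraction of the whole real space with the same fixed point. So $X$ can be evaluated to any accuracy in polynomial time. Trying every $J$, and a grid of mesh proportional to $\eps$ for $(\log\lambda,x_J)$, proves (b).

For (c), divide the parameter range into cells of a small constant mesh in $(\log\lambda,x_J)$. Consider the correct $J$ and a cell containing $(\lambda^*,x_J^*)$. With $z=(x_J,X(\lambda,x_J))$, put
\[
F_1=\sum_{i\in J'}z_i^p,\qquad F_2=(z-c)^TQ(z-c).
\]
If the mesh is small enough, these functions are holomorphic and bounded by $2^{\poly}$ on a polydisc $2^{|J|+3}$ times as large as the cell. Interpolation of degree $D$ in each variable, at equally spaced nodes, has Lebesgue constant at most $2^{D(|J|+1)}$. Comparison with the Taylor polynomial shows that its error is at most $2^{\poly-D}$. We therefore obtain, in polynomial time, rational polynomials $\tilde F_1,\tilde F_2$ within any given $\eps'$ of $F_1,F_2$ on the cell.

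Now minimize $\sum_{i\in J}x_i^p+\tilde F_1$ over the cell, subject to $x_J\ge0$ and $\tilde F_2\le r^2+\eps'$. Writing each $x_i$ as a power whose exponent is the denominator of $p$ makes this a polynomial problem in a fixed number of variables, so (F6) applies. The true parameters are feasible for it. The resulting point $z$ therefore violates the constraint, and exceeds the optimal value, by at most $2^{\poly}\eps'$. Shrink it toward $c$ to a rational point of $\mathcal E$, at a further cost of $2^{\poly}\eps'$.

Run this procedure with a polynomial time limit for every $J$ and every cell, and keep the best feasible result. For small enough $\eps'$, Lemma~\ref{descent} shows that it is second-order $\eps$-stationary.
\end{proof}

\section{Comparison of the results}

Table~\ref{tab} places the theorems beside the noiseless case.

\begin{table}[ht]
\centering
\caption{Complexity of local solutions for a fixed rational $0<p<1$.}\label{tab}
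\begin{tabular}{l|ccc}
\hline
&First order&Second order&Near a local minimizer\\
\hline
$\Omega=I$, $\sigma=0$ \cite{GJY}&polynomial&polynomial&polynomial\\
$\Omega=I$, RIP, sparse signal&polynomial&polynomial&polynomial-time list\\
$\Omega=I$, general $A$&CLS-complete&PLS-complete&NP-hard, even as a list\\
Tight frame, $\Omega$-RIP&CLS-complete&PLS-complete&NP-hard, even as a list\\
\hline
\end{tabular}
\end{table}

The last entry of the second row excludes the finitely many values of $\sigma$ described in Theorem~\ref{T3}(a).

\begin{remark}
Theorem~\ref{T1} persists for very cosparse signals and wide matrices. Replace $(\Omega,A,y)$ by $(\Omega\oplus I,A\oplus\Phi,y\oplus0)$, where $\Phi$ is any wide RIP matrix. Shrinking the new block of $x$ preserves feasibility and decreases $f$. So this block vanishes at every local minimizer, and the old block is a local minimizer of the original instance.
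\end{remark}

\begin{remark}
The two lower bounds complement each other. Theorem~\ref{T1} uses small numbers and allows a large error, but it relies on an exactly degenerate saddle. Theorem~\ref{T2} applies to all stationary points, but it uses exponentially large numbers and exponentially small tolerances. It is therefore consistent with running times polynomial in $1/\eps$. Both theorems concern the solution of \eqref{P}, and neither prevents estimating the signal by other means.
\end{remark}

\section{Conclusion}

The tractability of local minimizers in noiseless $\ell_p$ minimization does not survive a noise constraint. For the cosparse problem \eqref{P}, first-order points are CLS-complete, second-order points are PLS-complete, and local minimizers are strongly NP-hard to locate, however small the $\Omega$-RIP constant is. In the synthesis model, the RIP restores polynomial time together with the usual error estimate. The exponent of that algorithm depends on $\delta$, and we do not propose it as a practical method. It remains open which structured analysis operators, such as finite differences or redundant wavelets, behave like the identity in this respect.

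\end{document}
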